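\documentclass[twocolumn,showpacs,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\overline{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Scaling Laws of Words and Characters under Random Spelling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The words of a Chinese text roughly obey Zipf's law, but its characters have a frequency distribution with exponent 1 and an exponential Zipf's plot with a turned-up head. We connect the two levels in a model where a dictionary is spelled with random characters and the frequency of each word is settled before its characters are drawn. The text is otherwise arbitrary. We prove a non-asymptotic law that gives the character frequencies in terms of the word frequencies. If the characters are numerous and not concentrated on one scale of probability, any two of three laws, taken at matching scales, force the third: Zipf's law with exponent $\alpha>1$ for the words (counted with their lengths), logarithmic growth of the number of distinct characters in the dictionary, and exponent 1 with relative amplitude $1/\alpha$ for the characters of the text. We then spell many Zipfian words of bounded length by the rich-get-richer rule of L\"u, Zhang and Zhou, with small initial and large total attractiveness. Apart from its extreme ends, the Zipf's plot of the characters is found with vanishing relative error for every $\alpha>0$, assuming a stable mean word length if $\alpha>1$. In that case a Mittag-Leffler function joins a power-law head to the exponential tail.
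\end{abstract}

\pacs{89.75.Da, 02.50.Cw}

\maketitle

A text can be counted at several levels, and a basic question in the statistical study of language is how the laws of one level constrain those of another. For words, two regularities dominate. Zipf's law \cite{Zipf} says that the frequency at rank $r$ falls like $r^{-\alpha}$, and Heaps' law \cite{Heaps} says that a text of length $t$ contains of order $t^{\lambda}$ distinct words. The fraction of words that occur $k$ times then behaves like $k^{-\beta}$, with $\beta=1+1/\alpha$. Chinese is no exception once it has been segmented: its words follow Zipf's law about as well as English words do \cite{Ha}.

Within a single level these laws are well understood. Copying earlier words in proportion to their frequencies produces them \cite{Simon,Zanette}, and the exponents are tied by $\lambda=\min(1,1/\alpha)$ \cite{Lu2010}. For independently sampled words with $\alpha>1$ this relation is a theorem of Karlin \cite{Karlin,GHP}, in which the growth curve appears as a Laplace transform of the frequencies. D\c{e}bowski \cite{Debowski} has recently developed this point of view through Bernstein functions.

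Characters behave differently \cite{Wang}. In Chinese, Japanese and Korean books, L\"u, Zhang and Zhou \cite{LZZ} found $\beta\approx1$, an exponential Zipf's plot and a logarithmic stage in the growth of the number of distinct characters. They reproduced these features with a rich-get-richer process on a finite vocabulary. Their process contains no words, and their fits leave out a turned-up head of a few hundred characters. Deng \emph{et al.} \cite{Deng} identified a Zipfian layer and an exponential layer in long Chinese texts and described each separately, while Yan and Minnhagen \cite{Yan} related the shape of the curve to the multiple meanings of characters. Here we derive the character laws from the word laws of the same text, in a model of random spelling. We show that (i) the word frequencies, whatever they are, determine the character frequencies up to an explicit error; (ii) under a regularity condition, if the dictionary acquires characters logarithmically, exponent 1 with relative amplitude $\lambda<1$ is \emph{equivalent} to Zipf's law for the words; and (iii) in the limit of small initial and large total attractiveness, the rule of Ref.~\cite{LZZ} applied to Zipfian words gives the head, the tail and the crossover between them.

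The idea of generating word types first and repeating them afterwards comes from two-stage language models \cite{Teh,Goldwater}. The closest rigorous results concern hierarchical random measures. There the growth laws of successive levels compose \cite{Pitman,Camerlenghi}, and a Pitman--Yor process over a finite Dirichlet base has an explicit partition law \cite{Lijoi}. These results treat exchangeable samples with one label for each group of tokens. We allow arbitrary texts and words of several characters, whose spellings may be prolonged until they are distinct. To our knowledge, the three theorems below are new.

\begin{table}
\caption{The four books of Ref.~\cite{LZZ}, with the length $t$, number of distinct characters $N_t$ and largest frequency $k_{\max}$ reported there. We solve $\theta\ln(1+t/\theta)=N_t$ for $\theta$. The logarithmic series then leaves on average one character above the frequency $k_{\rm top}$.}
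\begin{center}
\footnotesize
\begin{tabular}{lccccc}
\hline\hline
Book & $t$ & $N_t$ & $\theta$ & $k_{\rm top}$ & $k_{\max}$\\
\hline
Story of the Stone & 727601 & 4239 & 596 & 5700 & 21054\\
Battle Wizard & 1020336 & 4178 & 556 & 8500 & 20028\\
White Night & 420935 & 2182 & 301 & 5700 & 18992\\
Three Kingdoms & 157201 & 1139 & 166 & 3400 & 5929\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

The published data already suggest that a second level is needed. For small initial attractiveness, the process of Ref.~\cite{LZZ} gives Fisher's logarithmic series \cite{Fisher}, with about $\theta e^{-k\theta/t}/k$ characters of frequency $k$. Table~I fits $\theta$ to each book. The most frequent character is in every case more frequent than this series predicts, by a factor between 1.7 and 3.7. The table serves only as motivation.

Consider $V$ characters and a dictionary that is written out word after word, one character at a time. Call its positions \emph{slots}. Let $X_n$ be the character in slot $n$, and let the \emph{weight} $a_n\in\{0,1,2,\dots\}$ be the number of times that the word containing this slot occurs in the text. The frequency of character $i$ and the text length are
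\begin{equation}
K_i=\sum_n a_n\one\{X_n=i\},\qquad t=\sum_n a_n .
\end{equation}
We assume throughout that there are a probability vector $P=(P_1,\dots,P_V)$ and increasing $\sigma$-fields $\mathcal F_n$ with the following properties. The vector $P$ is $\mathcal F_0$-measurable, $X_n$ is $\mathcal F_n$-measurable and has law $P$ given $\mathcal F_{n-1}$, and $a_n$ is $\mathcal F_{n-1}$-measurable.

Thus nothing is assumed about the order of the words in the text. The frequency of a word may depend on all earlier spellings, and the decision to end a word may depend on everything drawn so far. An example is the \emph{shortest-spelling rule}, in which the frequencies are given and each word is prolonged until it differs from all earlier words.

We treat two cases, and attach a growth curve $H$ to each. In case (F), $P$ is any fixed vector and $H(u)=\sum_i(1-e^{-uP_i})$. In case (U), $P$ has the symmetric Dirichlet distribution with parameter $\eps\le1$, and $\theta=V\eps\ge4$. Averaged over $P$, slot $n+1$ then receives a character that fills $d$ earlier slots with probability $(d+\eps)/(\theta+n)$ \cite{Blackwell}. This is the rule of Ref.~\cite{LZZ}, with initial attractiveness $\eps$ and total attractiveness $\theta$, and we take the growth curve found there,
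\begin{equation}\label{HU}
H(u)=V\left[1-(1+u/\theta)^{-\eps}\right].
\end{equation}
The model of Ref.~\cite{LZZ} is the special case $a_1=\dots=a_t=1$.

It matters that $d$ is counted in the dictionary. If it were counted in the running text, a slot filled at text length $t_n$ would bring a new character with probability at most $\theta/(\theta+t_n)$. When $t_n$ grows like $n^{1/\lambda}$ with $\lambda<1$, as under Heaps' law, these probabilities sum to $O(\theta^\lambda)$, and growth would stop before the logarithmic stage.

Let $R(x)=\#\{i:K_i>x\}$ and let $Z(r)$ be the $r$th largest character frequency, so that $Z(r)>x$ exactly when $R(x)\ge r$. The number of distinct characters is $N_t=R(0)$. On the side of the words, put
\begin{equation}
Q(x)=\#\{n:a_n>x\},\quad \Phi(x)=\sum_n(1-e^{-a_n/x}).
\end{equation}
So $Q(x)$ is the total length of the distinct words of frequency above $x$, and $D=Q(0)=\Phi(0+)$ is the length of the dictionary in use. For a nonrandom list of weights, let $\Rb(x)$ be the mean of $R(x)$. It depends on the list only through $Q$. For random weights, $\Rb$ denotes this same function of the list, evaluated at the list that occurred.

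\begin{theorem}\label{one}
There is an absolute constant $C$ with the following property. Let $T\ge3$, $0<\delta\le1$ and $\Lambda=C\delta^{-1}\ln^2T$. Outside an event of probability at most $T^{-2}$, if $t\le T$ then for all $x\ge0$
\begin{equation}\label{conc}
\begin{split}
\sqrt{R(x)}&\ge\sqrt{\Rb\big((1+\delta)x\big)}-\sqrt\Lambda,\\
\sqrt{R(x)}&\le\sqrt{\Rb\big(x/(1+\delta)\big)}+\sqrt\Lambda .
\end{split}
\end{equation}
Moreover, for every finite list and every $x>0$,
\begin{equation}\label{comp}
0\le\int_0^\infty\Rb(xv)e^{-v}dv-H\big(\Phi(x)\big)\le4 .
\end{equation}
\end{theorem}

\emph{Proof.} First take a nonrandom list and fix $x$. Given $P$, the vectors $(\one\{X_n=i\})_i$ are independent and each is negatively associated, so the $K_i$ are negatively associated \cite{JDP}. Hence, for real $u$,
\[
\E[e^{uR(x)}\mid P]\le\prod_if(P_i),
\]
where $f(p)=\E[e^{u\one\{K_i>x\}}\mid P_i=p]$ is positive and monotone. In case (U), write $P_j=(1-P_i)P_j'$ for $j\ne i$, with $P'$ independent of $P_i$. Given $P'$, the quantities $f(P_i)$ and $\prod_{j>i}f(P_j)$ are monotone in $P_i$ in opposite directions. By induction, $\E\prod_if(P_i)\le\prod_i\E f(P_i)$. In both cases, therefore,
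\[
\E e^{uR(x)}\le\exp\big[(e^u-1)\Rb(x)\big].
\]
Chernoff's bound and the inequality $y\ln(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give
\begin{equation}\label{chernoff}
\Prob\left(\Big|\sqrt{R(x)}-\sqrt{\Rb(x)}\Big|\ge\sqrt\Lambda\right)\le2e^{-\Lambda}.
\end{equation}

Now let the weights be random. Say that a slot has level $l\ge0$ if $(1+\delta)^l\le a_n<(1+\delta)^{l+1}$, and round its weight to $a_n'=\lceil(1+\delta)^l\rceil$. Then $a_n'\le a_n\le(1+\delta)a_n'$. Record the characters of the slots of level $l$, in order, in row $l$ of an array, and complete every row by fresh draws from $P$.

Given $\mathcal F_0$, the entries of this array are independent with law $P$. This is a form of optional skipping \cite{Kallenberg}. To check it, attach to finitely many cells nonnegative functions of a character, each with mean 1 under $P$. The cell that receives $X_n$ is $\mathcal F_{n-1}$-measurable, so the product of these functions over the cells filled by time $n$ is a bounded martingale. The complete product thus has mean 1. Taking normalized indicators proves the claim.

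If $t\le T$, only the first $J\le3\delta^{-1}\ln T$ levels can occur, each at most $T$ times. For any fixed numbers $n_0,\dots,n_{J-1}$, the first $n_l$ entries of each row $l$, with the rounded weights, form a dictionary with a nonrandom list. Apply Eq.~(\ref{chernoff}) to all these dictionaries and all integers $0\le x\le T$. The total probability of failure is at most $2(T+1)^{J+1}e^{-\Lambda}\le T^{-2}$ if $C$ is large. One of these dictionaries is the actual one with rounded weights. Its function $R'$ satisfies $R'(x)\le R(x)\le R'(x/(1+\delta))$, and the same inequalities hold for the means. This proves Eq.~(\ref{conc}).

The integral in Eq.~(\ref{comp}) equals $\sum_i\E(1-e^{-K_i/x})$, computed for a nonrandom list. Put $q_n=1-e^{-a_n/x}$ and $u=\Phi(x)=\sum_nq_n$. Then $\E[e^{-K_i/x}\mid P]=\prod_n(1-P_iq_n)$, and
\begin{equation}\label{sandwich}
(1-P_i)^u\le\prod_n(1-P_iq_n)\le e^{-uP_i}.
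\end{equation}
In case (F) this gives the lower bound in Eq.~(\ref{comp}). If $u<1$ the integral is at most $u$. If $u\ge1$, then $e^{-up}-(1-p)^u\le ue^{-(u-1)p}p^2/2\le p/2$, and we sum over $p=P_i$.

In case (U), let $G$ be an independent gamma variable of shape $\theta$, so that $P_iG$ is gamma of shape $\eps$. Jensen's inequality gives $\E e^{-uP_i}\le\E e^{-uP_iG/\theta}=(1+u/\theta)^{-\eps}$. Since $(\ln\Gamma)''(z)\le1/(z-1)$ for $z>1$, we also have
\[
\E(1-P_i)^u=\frac{\Gamma(\theta)\Gamma(\theta-\eps+u)}{\Gamma(\theta-\eps)\Gamma(\theta+u)}
\ge\Big(1+\frac u{\theta-2}\Big)^{-\eps}.
\]
These two bounds differ by at most $\eps\ln[\theta/(\theta-2)]\le4/V$. With Eq.~(\ref{sandwich}), this proves Eq.~(\ref{comp}). \eop

The growth of the number of distinct characters follows at once. Take $x=0$ and $\delta=1$ in Eq.~(\ref{conc}), and let $x\to0$ in Eq.~(\ref{comp}). Outside the exceptional event, for $t\le T$,
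\begin{equation}\label{growth}
\sqrt{N_t}=\sqrt{H(D)}+O(\ln T).
\end{equation}
In case (U) the three stages of Ref.~\cite{LZZ} thus survive, with the dictionary length in place of the text length. We have $N_t\approx D$ for $\ln^2T\ll D\ll\theta$, then $N_t\approx\theta\ln(D/\theta)$ for $1\ll\ln(D/\theta)\ll1/\eps$, and finally $N_t\approx V$. If $D$ is proportional to $t^\lambda$, the middle stage is a straight line of slope $\lambda\theta$ against $\ln t$.

We turn to the frequency distribution. From now on we consider a sequence of models in which $T\to\infty$ and $\Prob(t\le T)\to1$. Limits of random quantities are in probability, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between positive constants. Let $\sigma$ be a nonrandom normalization with
\begin{equation}\label{S}
\sup_{u>0}\,[H(2u)-H(u)]=O(\sigma),\qquad \frac{\sigma}{\ln^3T}\to\infty .
\end{equation}
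The first condition says that no octave of probabilities holds more than $O(\sigma)$ characters. In case (U) the supremum is at most $\theta\ln2$.

Since $H(1)\le1$, Eq.~(\ref{S}) gives $\Rb\le H(T)+4=O(\sigma\ln T)$ when $t\le T$. Let $\delta\to0$ so slowly that $\Lambda\ln T=o(\sigma)$. Theorem~\ref{one} then gives, uniformly in $x$,
\begin{equation}\label{transfer}
\Rb\big((1+\delta)x\big)-o(\sigma)\le R(x)\le\Rb\Big(\frac x{1+\delta}\Big)+o(\sigma).
\end{equation}
After rearrangement, the same holds with $R$ and $\Rb$ exchanged. By passing to almost surely convergent subsequences, we may therefore work with $\Rb$ and nonrandom lists. For a sequence of scales $x>0$, define
\[
\varphi(s)=\frac{\Phi(x/s)}{\Phi(x)},\quad
h(c)=\frac{H(c\Phi(x))-H(\Phi(x))}{\sigma},
\]
and let $\nu$ be the measure on $(0,\infty)$ with $\nu(k,\infty)=\Rb(kx)/\sigma$.

\begin{lemma}\label{lem}
Assume Eq.~(\ref{S}). Every subsequence has a further one along which $\varphi\to\varphi_\infty$ and $h\to h_\infty$ locally uniformly on $(0,\infty)$, and $\nu$ converges vaguely to the unique measure $\nu_\infty$ with
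\begin{equation}\label{limit}
\int(e^{-k}-e^{-sk})\,\nu_\infty(dk)=h_\infty(\varphi_\infty(s)),\quad s>0.
\end{equation}
If $\nu_\infty$ has no atom at $1$, then also
\begin{equation}\label{const}
\frac{H(\Phi(x))-\Rb(x)}{\sigma}\to\int(\one\{k\le1\}-e^{-k})\,\nu_\infty(dk).
\end{equation}
\end{lemma}

\emph{Proof.} Both $\varphi$ and $h$ are increasing and concave. The value $\varphi(s)$ lies between $1$ and $s$, and $h(c)=O(1+|\ln c|)$ by Eq.~(\ref{S}). So both converge along a subsequence. By Eq.~(\ref{comp}), the concave function $g(s)=\int(e^{-k}-e^{-sk})\nu(dk)$ equals $h(\varphi(s))+O(1/\sigma)$, and tends to $g_\infty=h_\infty\circ\varphi_\infty$.

The derivative $g'$ is locally bounded, and it is the Laplace transform of $k\nu(dk)$. By the continuity theorem \cite[Sec.~XIII.1]{Feller}, the measures $e^{-sk}k\nu(dk)$ converge weakly on $[0,\infty)$ to $e^{-sk}\mu(dk)$ for every $s>0$, where $\mu$ is the unique measure with transform $g_\infty'$. As $g_\infty(s)=O(\ln s)$ at infinity, $\mu$ has no atom at $0$. Put $\nu_\infty=\mu/k$. The left side of Eq.~(\ref{const}) is $\int(\one\{k\le1\}-e^{-k})\nu(dk)+O(1/\sigma)$. The integrand is at most $2ke^{-k/2}$ in absolute value, so the integral converges. \eop

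\begin{theorem}\label{two}
Assume Eq.~(\ref{S}), in case (F) or (U). Fix $0<\lambda\le1$ and a sequence of scales $x$. Any two of the following, each required for all $c>0$, imply the third:
\begin{align*}
&\text{\rm(W)}\quad \Phi(cx)/\Phi(x)\to c^{-\lambda},\\
&\text{\rm(D)}\quad [H(c\Phi(x))-H(\Phi(x))]/\sigma\to\ln c,\\
&\text{\rm(C)}\quad [R(x)-R(cx)]/\sigma\to\lambda\ln c .
\end{align*}
If {\rm(D)} holds at $x=1$, then the numbers $n(t,k)$ of characters of frequency $k$ satisfy
\begin{equation}\label{oneoverk}
n(t,k)/\sigma\to\lambda/k\quad\text{for all }k\ge1
\end{equation}
if and only if, for all $k\ge1$, the fraction of the $D$ slots in use that have weight $k$ tends to the coefficient of $z^k$ in $1-(1-z)^\lambda$.
\end{theorem}

\emph{Proof.} Monotone functions with a continuous limit converge locally uniformly. So Eq.~(\ref{transfer}) shows that (C) holds for $R$ exactly when it holds for $\Rb$. Along a subsequence given by Lemma~\ref{lem}, (W) says that $\varphi_\infty(s)=s^\lambda$, and (D) says that $h_\infty=\ln$. Statement (C) says that $\nu_\infty=\lambda\,dk/k$, which by Frullani's integral means $h_\infty(\varphi_\infty(s))=\lambda\ln s$. Any two of these identities give the third.

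At $x=1$, Eq.~(\ref{transfer}) at half-integers shows that Eq.~(\ref{oneoverk}) means $\nu_\infty=\sum_k(\lambda/k)\delta_k$. Given (D), Eq.~(\ref{limit}) turns this into
\[
\varphi_\infty(s)=\big[(1-e^{-s})/(1-e^{-1})\big]^\lambda .
\]
Along a further subsequence, the generating function of the weight of a slot in use tends on $[0,1)$ to some $F$ with $F(0)=0$, and $\varphi_\infty(s)$ is proportional to $1-F(e^{-s})$. The last display therefore holds exactly when $1-F(z)=(1-z)^\lambda$. \eop

Statement (C) is the frequency distribution with $\beta=1$, and (D) is logarithmic growth in the dictionary. In case (U), (D) holds with $\sigma=\theta$ whenever $\Phi(x)/\theta\to\infty$ and $\eps\ln(\Phi(x)/\theta)\to0$. For $\lambda<1$, statement (W) is Zipf's law with $\alpha=1/\lambda$ around the frequency $x$, for words counted with their lengths. Indeed, it is equivalent to
\[
Q(cx)/\Phi(x)\to c^{-\lambda}/\Gamma(1-\lambda)\quad\text{for all }c>0 .
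\]
To see this, note that $\varphi(s)/s$ is the Laplace transform of the monotone function $c\mapsto Q(cx)/\Phi(x)$. The continuity theorem gives one direction, and Scheff\'e's lemma with $\varphi(1)=1$ gives the other. For $\lambda=1$, (W) is weaker and covers all $\alpha\le1$, as shown below, together with lighter tails.

For $\lambda<1$, the coefficients of $1-(1-z)^\lambda$ form the limiting frequency distribution of words sampled independently from Zipf's law \cite{Karlin}. Such words, if of equal length, give exactly $1/k$ down to $k=1$. The link between (W) and (C) is a relative of the characterization of regularly varying tails by harmonic renewal measures, due to Greenwood, Omey and Teugels \cite{GOT}.

Finally we determine the Zipf's plot in case (U). Let $W(x)$ be the number of distinct words of frequency above $x$. We say that the words obey Zipf's law with exponent $\alpha>0$ and size $M$ if
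\begin{equation}\label{Z}
\left|\frac{W(x)}{Mx^{-1/\alpha}}-1\right|\le\omega\big(\min\{x,Mx^{-1/\alpha}\}\big)
\end{equation}
for all $x\ge1/2$, where $\omega$ is a fixed bounded function that vanishes at infinity. The frequencies $\lfloor(M/j)^\alpha\rfloor$, $1\le j\le M$, are an example. Let $a(r)$ be the $r$th largest weight, define $k_*$ by $\Phi(k_*)=\theta$, and put $\lambda=\min(1,1/\alpha)$. Let
\[
E_\lambda(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(1+\lambda j)},\quad
\Psi_\lambda(y)=\int_y^\infty E_\lambda(-v)\frac{dv}v .
\]
Here $E_\lambda$ is the Mittag-Leffler function, which is the exponential when $\lambda=1$. It satisfies $0<E_\lambda(-v)\le1$ for $v\ge0$ \cite{Pollard}, and
\begin{equation}\label{ML}
\int_0^\infty e^{-sk}E_\lambda(-yk^\lambda)\,dk=\frac{s^{\lambda-1}}{y+s^\lambda}
\end{equation}
for $s>0$ and $y\ge0$. This identity also underlies Pillai's Mittag-Leffler distribution \cite{Pillai}.

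\begin{theorem}\label{three}
In case (U), let $\eps\to0$, $\theta/\ln^3T\to\infty$ and $M/\theta\to\infty$. Suppose that, with probability tending to one, Eq.~(\ref{Z}) holds and the word lengths are bounded by a constant.

(i) If $r/\ln^2T\to\infty$ and $r/\theta\to0$, then
\begin{equation}\label{head}
Z(r)\sim\max\{a(r),\,k_*\ln(\theta/r)\}.
\end{equation}

(ii) Let $r/\theta$ stay away from $0$ and $r/V$ stay away from $1$. Define $y$ by
\begin{equation}\label{master}
\Psi_\lambda(y)=-\eps^{-1}\ln(1-r/V),
\end{equation}
and suppose that $\Phi(x)=\theta/y$ has a solution $x\to\infty$. If $\alpha>1$, suppose also that the mean word length $Q(cx)/W(cx)$ has a limit independent of $c>0$. Then $Z(r)\sim x$, and for every $c>1$
\begin{equation}\label{density}
\frac{R(x)-R(cx)}{\theta(1-r/V)}\sim\int_1^c\lambda E_\lambda(-yk^\lambda)\frac{dk}k .
\end{equation}
\end{theorem}

\emph{Proof.} We may take the lists nonrandom and pass to subsequences freely. Bounded lengths give $W\le Q=O(W)$, so $Q(v)=O(Mv^{-1/\alpha})$ for all $v>0$, and $D\asymp M$. Put
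\[
m(x)=\sum_n\min(a_n,x)=\int_0^xQ(v)\,dv,
\]
and note that $x\Phi(x)=\int_0^\infty e^{-v/x}Q(v)\,dv$. For $x\to\infty$ and fixed $c>0$, these integrals behave as follows.

If $\alpha<1$, then $x\Phi(x)\sim m(cx)\sim t\asymp M$, and $k_*\asymp M/\theta$.

If $\alpha=1$, then $m(x)\asymp M\ln\min(x,M)$ and $x\Phi(x)=m(x)+O(M)$. Also $m(x')-m(x)=O(M\ln(x'/x))$ for $x'>x$. So again $x\Phi(x)\sim m(cx)$. Since $k_*\le t/\theta=O(M\ln M/\theta)=o(M)$, we get $k_*\asymp(M/\theta)\ln(M/\theta)$.

If $\alpha>1$, then $\Phi(x)$ and $m(x)/x$ are $O(Mx^{-\lambda})$, and they are of this order when $Mx^{-\lambda}\to\infty$. So $k_*\asymp(M/\theta)^\alpha$.

We prove (ii) first. By Eq.~(\ref{master}), $\Psi_\lambda(y)\ge r/\theta$, so we may assume $y\to y_0\in[0,\infty)$. We claim that $\varphi_\infty(s)=s^\lambda$. For $\alpha\le1$ this was just shown. For $\alpha>1$ we have $Mx^{-\lambda}\to\infty$, because $\Phi(x)\to\infty$. Hence $Q(cx)/Q(x)\to c^{-\lambda}$, and dominated convergence proves the claim.

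Define
\[
I(y)=\int_0^\infty(\one\{k\le1\}-e^{-k})\,\lambda E_\lambda(-yk^\lambda)\frac{dk}k .
\]
This function is continuous on $[0,\infty)$, and $I(0)=\lambda\gamma$, where $\gamma$ is Euler's constant. Integrating Eq.~(\ref{ML}) over $0<s<1$ gives
\begin{equation}\label{PsiI}
\Psi_\lambda(y)=\ln(1+1/y)-I(y).
\end{equation}
Take $\sigma=\theta(1+1/y)^{-\eps}$. By Eqs.~(\ref{master}) and (\ref{PsiI}), $\sigma\sim\theta(1-r/V)\asymp\theta$, so Eq.~(\ref{S}) holds. Since $\eps\to0$, Eq.~(\ref{HU}) gives $h_\infty(c)=\ln[(y_0+c)/(y_0+1)]$. Differentiating Eq.~(\ref{limit}) and comparing with Eq.~(\ref{ML}), we find
\[
\nu_\infty(dk)=\lambda E_\lambda(-y_0k^\lambda)\,dk/k .
\]
With Eq.~(\ref{transfer}) this proves Eq.~(\ref{density}). Next, Eq.~(\ref{const}) gives $\Rb(x)=H(\theta/y)-\sigma I(y_0)+o(\sigma)$. On the other hand,
\begin{align*}
r&=V-V(1+1/y)^{-\eps}e^{\eps I(y)}\\
&=H(\theta/y)-\sigma I(y_0)+o(\sigma).
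\end{align*}
So $\Rb(x)=r+o(\sigma)$. As $\nu_\infty$ has a positive density, Eq.~(\ref{transfer}) gives $R(cx)<r<R(x/c)$ with probability tending to one, for each $c>1$. Thus $Z(r)\sim x$.

For (i), put $w=\ln(\theta/r)\to\infty$ and $z=\max\{a(r),k_*w\}$. Apply Theorem~\ref{one} with $\delta\to0$ and $\Lambda=o(r)$. It then suffices to show that, for each $c>1$,
\begin{equation}\label{goal}
\limsup\frac{\Rb(cz)}r<1<\liminf\frac{\Rb(z/c)}r .
\end{equation}
We use three facts. First, $a(r)\asymp(M/r)^\alpha$, and by Eq.~(\ref{Z}) the number of words with frequency between two fixed multiples of $a(r)$ is of order $r$. Hence
\begin{equation}\label{strict}
\limsup\frac{Q(c\,a(r))}r<1<\liminf\frac{Q(a(r)/c)}r .
\end{equation}
Also $Mz^{-1/\alpha}=O(r)$, so $Q(\eta z)=O(r)$ for fixed $\eta>0$.

Second, $V\E P_1=1$ and $V\E P_1^2\le2/\theta$. The density of $\theta P_1$ is $(1+o(1))\eps\xi^{\eps-1}(1-\xi/\theta)^{\theta-\eps-1}$, and $w\le\ln\theta$. So for fixed $b>0$,
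\begin{equation}\label{beta}
V\,\Prob(P_1>bw/\theta)=\theta e^{-(b+o(1))w}.
\end{equation}
As $r=\theta e^{-w}$, this is $o(r)$ if $b>1$, and its ratio to $r$ diverges if $b<1$.

Third, we claim that
\begin{equation}\label{mean}
m(z)\le(1+o(1))\,\theta z/w,
\end{equation}
and that, when $z=k_*w$, we have $m(\eta z)\sim\theta z/w$ for every fixed $\eta>0$. For $\alpha<1$ both follow from $m(\eta z)\sim t\sim\theta k_*$. For $\alpha>1$ we have $a(r)\asymp k_*e^{\alpha w}\gg k_*w$ and $m(z)/z=O(r)=o(\theta/w)$. For $\alpha=1$ there are two cases. If $\ln(M/\theta)\le e^{w/2}$, then $a(r)\gg k_*w$ and $m(z)/z=O(r\ln(M/r))=o(\theta/w)$. Otherwise $\ln w=o(\ln k_*)$, so $m(\eta k_*w)\sim m(k_*)\sim\theta k_*$. Eq.~(\ref{mean}) then follows because $m(x)/x$ is nonincreasing.

Given $P_1=p$, each slot holds character 1 independently with probability $p$, and $\Rb(x)=V\Prob(K_1>x)$. We begin with the right inequality in Eq.~(\ref{goal}). If $z=a(r)$, let $q=Q(z/c)=O(r)$. Then
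\[
\Rb(z/c)\ge V\E[1-(1-P_1)^q]\ge q-q^2/\theta,
\]
and Eq.~(\ref{strict}) applies. If $z=k_*w$, take $1/c<b<1$ and $p=bw/\theta$. The sum $\sum_n\min(a_n,\eta z)\one\{X_n=1\}$ has mean $(b+o(1))z$, and its variance is at most $\eta z$ times its mean. For small $\eta$ it exceeds $z/c$ with probability at least $1/2$, and the same holds for all larger $p$. By Eq.~(\ref{beta}), $\Rb(z/c)/r\to\infty$.

For the left inequality we may take $c=1+4b$ with $0<b<1$. By Eq.~(\ref{beta}), the values $P_1>(1+b)w/\theta$ contribute $o(r)$, so let $p\le(1+b)w/\theta$. Fix an integer $j>\max(1,2/\alpha)$ and put $\eta=b/j$. Call a slot heavy if $a_n>\eta z$, and let $S$ be the part of $K_1$ that comes from the other slots. Its variance is at most $vz^2$, where
\[
v=\frac{2p}{z^2}\int_0^zuQ(u)\,du .
\]
Bennett's inequality \cite{Bennett} gives
\[
\Prob(S>pm(z)+bz\mid P_1=p)\le(ev/b\eta)^{j}.
\]
This bound is $o(pr)$, uniformly in $p$. Indeed, if $\alpha>1/2$, then $v=O(pr)$ and $pr=O(we^{-w})\to0$. If $\alpha\le1/2$, then $v=O(pMz^{-3/2})$ and $pM=O(z)$, so $v^j=O(pMz^{-1-j/2})=o(pr)$. Since $V\E P_1=1$, this event contributes $o(r)$ to $\Rb(cz)$.

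Outside it, Eq.~(\ref{mean}) gives $S\le(1+3b)z$, and even $S\le3bz$ if $p\le bw/\theta$. Therefore $K_1>cz$ requires one of three events: character 1 fills a slot of weight above $(1+b)z$; it fills two heavy slots; or $P_1>bw/\theta$ and it fills a heavy slot. Their total contribution is at most
\[
Q\big((1+b)z\big)+\frac{2Q(\eta z)^2}{\theta}+\frac{2Q(\eta z)}{bw}.
\]
The last two terms are $o(r)$, and Eq.~(\ref{strict}) bounds the first. This proves Eq.~(\ref{goal}). \eop

The hypothesis of bounded lengths holds for the shortest-spelling rule whenever $M$ is at most a fixed power of $\theta$. By the fourth moment of $P_1$, we have $\max_iP_i\le\theta^{-1/2}$ except with probability $24/\theta$. A word is longer than $l$ only if its first $l$ characters repeat an earlier word. On the above event this happens to some word with probability $O(M^2\theta^{-l/2})$, which vanishes for a large fixed $l$. For $\alpha\le1$, and in particular for Zipf's classical value $\alpha=1$, both parts of Theorem~\ref{three} thus apply to a dictionary in which all spellings are distinct.

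The plot is simplest when $\alpha>1$ and all words have the same length. Then $\Phi(x)\sim\theta(x/k_*)^{-\lambda}$ in the range of the theorem, and part (ii) reads $Z(r)\sim k_*y^\alpha$. The two ends of this curve are
\begin{equation}\label{ends}
Z(r)\sim
\begin{cases}
k_*\left[\dfrac{\theta}{\Gamma(1-\lambda)\,r}\right]^{\alpha}, & r\ll\theta,\\[3mm]
e^{-\gamma}k_*\,(1-r/V)^{\alpha/\eps}, & r\gg\theta .
\end{cases}
\end{equation}
The second line is the exponential $e^{-\gamma}k_*e^{-\alpha r/\theta}$ as long as $r^2\ll V\theta$. So, once $\alpha$ is known, the slope and intercept of the tail predict the head with no further parameter. For $\alpha=1$, the power law $a(r)\asymp M/r$ is the larger term in Eq.~(\ref{head}) up to ranks of order
\begin{equation}
\frac{\theta}{\ln(M/\theta)\,\ln\ln(M/\theta)} .
\end{equation}
For $\alpha<1$ this range shrinks like a power of $M/\theta$. Zipf's classical exponent is therefore the smallest for which the head stays within logarithmic factors of $\theta$ as the dictionary grows.

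We can also say which characters form the head. Suppose that $a(r)$ is the larger term in Eq.~(\ref{head}), and apply Eq.~(\ref{growth}) to the weights $a_n\one\{a_n>x\}$, simultaneously for all integers $x\le T$. For fixed $c>1$, the slots of weight above $c\,a(r)$ then hold $(1+o(1))Q(c\,a(r))$ distinct characters, each more frequent than $Z(r)$. Letting $c\downarrow1$ shows that all but $o(r)$ of the top $r$ characters come from the top $r$ slots. This agrees with the remark in Ref.~\cite{LZZ} that the head consists mostly of characters serving as function words.

Exponent 1 and the exponential Zipf's plot have been read as signs that character-based writing escapes Zipf's law. In the present model they are what Zipf's law for words looks like one level down. The word statistics enter through $H\circ\Phi$, and in its middle stage the finite-vocabulary growth curve $H$ is a logarithm, which turns an exponent into a factor. Texts with different word exponents therefore share $\beta=1$, and differ in the amplitude $\lambda\theta$ and in the head. Theorem~\ref{two} adds a converse. Among fixed spelling distributions that satisfy Eq.~(\ref{S}), only those with logarithmic growth at the relevant scale can turn Zipfian words into characters with exponent 1.

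These are theorems about a model, and we have not fitted it to a corpus. Its main restriction is that the frequency of a word cannot react to characters that have not yet been drawn, so meaning plays no part in spelling. Theorem~\ref{three} also omits the top $O(\ln^2T)$ ranks, the ranks with $r/V\to1$ and the bounded frequencies, of which the last are treated by Theorem~\ref{two} during the logarithmic stage. A direct test needs only a segmented text. One can estimate $H$ from its word list and $\Phi$ from its word counts, and compare $H(\Phi(x))$ with $\sum_i(1-e^{-K_i/x})$.

\end{document}
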